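# Collective oscillations of excitable elements: the sharp limit of their robustness to a random refractory period

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the excitable automaton of Rozenblit and Copelli, an excited unit runs through $\tau$ states and leaves the last one with probability $p$ per time step. For $\tau=3$, collective oscillations were found numerically to require $p\gtrsim0.8$. We determine how small $p$ can be on the complete graph as $\tau\to\infty$. For a fixed coupling $1<\sigma<3$, the active mean-field fixed point first ceases to be globally stable at $p\sim\tau^{-2}\arccos^2[(1-\sigma)/2]/(\sigma-1)$. For a fixed $\sigma>3$ the exponent changes, and the threshold is of order $\tau^{-1}$. The infimum over all couplings is asymptotic to $3.896\ldots/\tau^2$. The lower bounds exclude oscillations of every amplitude, including those that could coexist with a stable fixed point. For $1<\sigma<3$, large $\tau$ and $p\tau^2$ slightly above its limiting threshold, the order parameter of a large finite network stays positive over subexponential times, for almost every initial condition. Oscillations therefore survive a refractory period whose coefficient of variation tends to one.

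## 1. Introduction

A network of excitable units can oscillate although no unit does so alone. The rhythm comes from the refractory period: units that fire together recover together. When the refractory period is random this memory is blurred, and it is natural to ask how much of it is needed.

Girvan et al. [1] found oscillations in an automaton with a deterministic refractory period. Rozenblit and Copelli [2] let the last of its $\tau$ non-resting states be left with probability $p$ (their $p_\gamma$). Simulations and numerical bifurcation analysis at $\tau=3$ showed oscillations down to $p\approx0.8$. There the time spent away from rest has a coefficient of variation of about $0.17$. They also found oscillations coexisting with a stable fixed point, so eigenvalues alone cannot tell where oscillations end.

The closest other work concerns continuous-time SIRS epidemics. Hethcote, Stech and van den Driessche [3] showed that a delay in the loss of immunity produces Hopf bifurcations. Instability conditions were later obtained for partly permanent immunity [4] and for a waning rate that depends on the time since recovery [5]. Gonçalves, Abramson and Gomes [6] observed numerically that gamma-distributed immunity of any shape greater than one can sustain oscillations. Nevermann and Gros [7] found, also numerically, a kernel for which large cycles persist beyond the Hopf line. Sufficient conditions for stability are reviewed in [8]. We know of no global stability bound, for the automaton or for these delayed models, that matches the onset of oscillations.

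Here we obtain such a bound for the automaton on the complete graph, as $\tau\to\infty$. Let $p_c(\sigma,\tau)$ be the infimum of the $p$ for which the active mean-field fixed point is not globally stable at coupling $\sigma$. We prove that

$$\tau^2p_c(\sigma,\tau)\to\Lambda(\sigma):=\frac{1}{\sigma-1}\arccos^2\frac{1-\sigma}{2}\qquad(1<\sigma<3),$$

whereas $p_c$ is of order $1/\tau$ for each $\sigma>3$. Letting the coupling depend on $\tau$ cannot improve on the constant $\min\Lambda=3.896\ldots$. The upper bounds come from a linear calculation of the kind used in [3–6]. The main work lies in the lower bounds.

Section 2 defines the model. Section 3 treats the mean-field map and ends with the thresholds (Theorem 1). Section 4 turns to finite networks (Theorem 2), and section 5 discusses the results. Three a priori bounds are proved in the Appendix.

## 2. Model

### 2.1. Excitable cellular automata

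Throughout, $\tau\ge3$, $0<p<1$, $\sigma>1$ and $d=\tau-1$. Each of $N$ sites is at rest (state $0$), excited (state $1$) or refractory (states $2,\dots,\tau$). Given the present configuration, the sites are updated independently:

- A resting site is excited with probability $1-(1-\sigma/N)^{N_1}$, where $N_1$ is the number of excited sites.
- A site in a state $1\le j<\tau$ moves to $j+1$.
- A site in state $\tau$ returns to rest with probability $p$.

Let $P_t(j)$ be the fraction of sites in state $j$. As $N\to\infty$, the vector $P_t$ follows the mean-field map $P_{t+1}=F(P_t)$ of [2]:

$$\begin{aligned}
P_{t+1}(0)&=P_t(0)e^{-\sigma P_t(1)}+pP_t(\tau),\\
P_{t+1}(1)&=P_t(0)\big(1-e^{-\sigma P_t(1)}\big),\\
P_{t+1}(j)&=P_t(j-1)\qquad(2\le j\le d),\\
P_{t+1}(\tau)&=P_t(d)+(1-p)P_t(\tau).
\end{aligned}\tag{1}$$

Activity dies at once if $P(0)P(1)=0$. We therefore work on the forward invariant set $\Delta_+$ of probability vectors with $P(0)P(1)>0$. It contains exactly one fixed point $P^*$, computed below.

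### 2.2. Order parameter and threshold

As in [2], oscillations are measured by

$$q^2=\langle|Z_t|^2\rangle-|\langle Z_t\rangle|^2,\qquad Z_t=\sum_j\alpha^jP_t(j),\qquad\alpha=e^{2\pi i/(\tau+1)},$$

where brackets denote time averages. We call $P^*$ *globally stable* if it is Lyapunov stable and attracts all of $\Delta_+$. The threshold is

$$p_c(\sigma,\tau)=\inf\{p:\ P^*\text{ is not globally stable}\},$$

with $\inf\emptyset=1$. Below $p_c$ there are neither oscillations nor bistability in $\Delta_+$.

## 3. Complete graph

### 3.1. Mean-field analysis

Put $y_t=\sigma P_t(1)$, $S_t=\sigma P_t(0)$, $W_t=S_te^{-y_t}$ and $B_t=p\sigma P_t(\tau)$. Then

$$y_{t+1}=S_t-W_t,\qquad S_{t+1}=W_t+B_t,\qquad B_t+p\sum_{j=1}^dB_{t-j}=p(\sigma-S_{t-d}).\tag{2}$$

The last relation follows by inserting $y_t=S_{t-1}-S_t+B_{t-1}$ into the normalization $\sigma=S_t+\sum_{j=0}^{d-1}y_{t-j}+B_t/p$.

At a fixed point in $\Delta_+$ we have $y=B=h$, with

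$$S^*=\frac{h}{1-e^{-h}},\qquad W^*=S^*-h,\qquad h(1+pd)=p(\sigma-S^*).\tag{3}$$

Since $S^*$ increases from $1$ with $h$, there is a unique solution $h>0$. It satisfies $1\le S^*\le1+h$ and $h\le p(\sigma-1)$.

The deviations $u_t=S_t-S^*$, $v_t=y_t-h$, $w_t=W_t-W^*$ and $\beta_t=B_t-h$ obey

$$v_{t+1}=u_t-w_t,\qquad u_{t+1}=w_t+\beta_t,\qquad\beta_t=-pu_{t-d}-p\sum_{j=1}^d\beta_{t-j}.\tag{4}$$

The resting population can collapse in a few steps, but it can only be replenished slowly:

$$u_{t+1}-u_t\le p\sigma,\qquad|\beta_t|\le p\sigma.\tag{5}$$

Let $\Omega$ be the set of two-sided orbits $(P_t)_{t\in\mathbb Z}$ that lie in a compact subset of $\Delta_+$, with the product topology.

**Lemma 1.**

(a) *There is a compact $\mathcal K\subset\Delta_+$ such that, for each compact $\mathcal C\subset\Delta_+$, we have $F^n(\mathcal C)\subset\mathcal K$ for all large $n$. In particular, $\Omega$ is compact.*

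(b) *On $\Omega$ we have $e^{-\sigma}\le W_t\le S_t\le\sigma$.*

(c) *For every $\gamma>0$ there is $c>0$ such that $P_t(0)\le\gamma$ on $\Omega$ whenever $1/\sigma+p\tau\ln(e/p)\le c$.*

The proof is in the Appendix.

### 3.2. Linear stability

In the coordinates $P(1),\dots,P(\tau)$, the Jacobian $A$ at $P^*$ has first row $(W^*,0,\dots,0)-(1-e^{-h})(1,\dots,1)$. Its other nonzero entries are ones on the subdiagonal and $A_{\tau\tau}=1-p$. Define

$$R(z)=z^d+p\sum_{j=0}^{d-1}z^j,\qquad Q(z)=(z-1)(z-W^*)+(1-e^{-h})z.$$

Expansion along the first row gives

$$\det(z-A)=(z-W^*)z^{d-1}(z-1+p)+(1-e^{-h})R(z).$$

Thus $\det A\neq0$. Since $(z-1)R(z)=z^d(z-1+p)-p$, we also have

$$z\det(z-A)=Q(z)R(z)+p(z-W^*).\tag{6}$$

The relevant damping coefficient turns out to be

$$\Gamma(\sigma,\lambda)=\frac{\sigma-1}{2}+\cos\sqrt{\lambda(\sigma-1)}.$$

**Proposition 1.**

(a) *Fix $\sigma>1$ and $\lambda>0$, and let $p=\lambda/\tau^2$. For large $\tau$, all eigenvalues of $A$ except one conjugate pair have modulus less than $e^{-1/\tau}$. That pair lies outside the unit circle if $\Gamma(\sigma,\lambda)<0$, and inside if $\Gamma(\sigma,\lambda)>0$.*

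(b) *Fix $\sigma>3$ and $a>(\sigma-3)/2$. There are $p=p(\tau)$ with $p\tau\to a$ such that $A$ has an eigenvalue outside the unit circle for large $\tau$.*

*Proof.* Let $\tau\to\infty$ with $p\tau$ bounded. By (3), $h$ is of the same order as $p$, and $W^*=e^{-h/2+O(h^2)}$. Write $z=\exp(i\sqrt h+p\zeta)$, with $\zeta$ in a bounded set. From $(1-e^{-X})^{-1}=X^{-1}+\frac12+O(X)$ we get

$$\frac{Q(z)}{z-W^*}=z-1+\frac{1-e^{-h}}{1-W^*/z}=2p\zeta+\frac h2+O(p^{3/2}).\tag{7}$$

Also $R(z)=z^d+p(z^d-1)/(z-1)=z^d+O(\sqrt p)$. Dividing (6) by $p(z-W^*)$ therefore gives the analytic function

$$\Big(2\zeta+\frac h{2p}\Big)e^{id\sqrt h+pd\zeta}+1+O(\sqrt p).\tag{8}$$

Note that $|z|>1$ exactly when $\operatorname{Re}\zeta>0$.

(a) Here (8) tends to $(2\zeta+\frac{\sigma-1}2)e^{i\sqrt{\lambda(\sigma-1)}}+1$. This has a single zero, whose real part is $-\Gamma/2$. Hurwitz's theorem gives the stated pair.

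Conversely, let $z$ be an eigenvalue with $|z|\ge e^{-1/\tau}$ and $\operatorname{Im}z\ge0$. Then $|R(z)|\ge e^{-1}(1-epd)\ge1/3$, so $|Q(z)|\le3p|z-W^*|$. By (7), the zeros of $Q$ are $z_0=e^{i\sqrt h+O(p)}$ and $\bar z_0$. We have

$$|\bar z_0-W^*|\le2\operatorname{Im}z_0\le2|z-\bar z_0|.$$

Hence $|z-W^*|\le3|z-\bar z_0|$, and so $|z-z_0|\le9p$. Thus $z$ corresponds to a bounded $\zeta$ and is the eigenvalue already found.

(b) As $pd$ crosses any fixed interval $[a,a+\epsilon]$, equation (3) shows that $d\sqrt h$ varies continuously by an amount of order $\sqrt d$. We can therefore choose $pd\to a$ with $e^{id\sqrt h}=-1$. Then (8) tends to $1-(2\zeta+m)e^{a\zeta}$, where $m=(\sigma-1)/(2+2a)<1$. This function has a positive zero, and Hurwitz's theorem applies again. ∎

An eigenvalue outside the unit circle has a global consequence. By the centre-stable manifold theorem [9], the points whose forward orbits stay near $P^*$ lie on a submanifold of positive codimension. The map $F$ is analytic and its Jacobian determinant does not vanish identically, so preimages of null sets are null. Hence *only a Lebesgue null set of initial conditions converges to $P^*$*.

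### 3.3. Nonlinear stability

If $X$ is a continuous function on $\Omega$, let $X_t$ be its value on the orbit shifted by $t$. We write $X_t\preceq Y_t$ if there is a continuous $G$ with

$$X_t\le Y_t+G_t-G_{t+1}\quad\text{on }\Omega.$$

This relation is transitive and respects sums and positive multiples. Any term in it may be shifted in time by a fixed amount.

**Lemma 2.** *If $pd<1$ and $u_t^2\preceq0$, then $\Omega$ contains only the constant orbit, and $P^*$ is globally stable.*

*Proof.* If $u\equiv0$ on an orbit, (4) gives $\sup|\beta|\le pd\sup|\beta|$. Then $\beta$, $w$ and $v$ vanish, and the orbit is constant.

On any orbit in $\Omega$, summation gives $\sum_{t\in\mathbb Z}u_t^2<\infty$. By compactness, its shifts tend to the constant orbit in both time directions. So $G_t$ has equal limits at $\pm\infty$, and $\sum u_t^2\le0$. This proves the first claim.

By Lemma 1(a) and a diagonal argument, $F^n\to P^*$ uniformly on compact subsets of $\Delta_+$. This implies global stability. ∎

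From now on $pd\le1/2$. By (4) and the Cauchy–Schwarz inequality,

$$\beta_t^2\le2p^2u_{t-d}^2+2p^2d\sum_{j=1}^d\beta_{t-j}^2.\tag{9}$$

Shifting the terms in time, and then using (4) again, we find

$$\beta_t^2\preceq4p^2u_t^2,\qquad(\beta_t+pu_{t-d})^2\preceq4p^2(pd)^2u_t^2.\tag{10}$$

We use the Volterra function $V_a(x)=x-a\ln(1+x/a)$, a standard tool for epidemic models [10], and set

$$H_t=V_h(v_t)+V_{S^*}(u_t).$$

Let $\psi(y)=\ln[(1-e^{-y})/y]=\ln\int_0^1e^{-y\xi}d\xi$. Its second derivative is the variance of a distribution on $[0,1]$, so

$$D_t:=\psi(y_t)-\psi(h)-\psi'(h)v_t\in[0,v_t^2/8].$$

We have $h\psi'(h)=W^*-1$, together with

$$\ln\frac{y_{t+1}}{y_t}=\ln\frac{S_t}{S^*}+\psi(y_t)-\psi(h),\qquad\ln\frac{W_t}{W^*}=\ln\frac{S_t}{S^*}-v_t.$$

Substitution yields the exact balance

$$H_{t+1}-H_t=V_{S^*}(u_{t+1})-V_{S^*}(w_t)-\Phi(w_t)-hD_t,\tag{11}$$

where

$$\Phi(w)=V_{W^*}(w)-V_{S^*}(w)=\int_0^w\frac{h\xi\,d\xi}{(W^*+\xi)(S^*+\xi)}.$$

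Put

$$f(u)=V_{S^*}'(u)=\frac u{S^*+u},\qquad\varphi(u)=\int_0^u\frac{\xi\,d\xi}{(S^*+\xi)^2}.$$

Since $\Phi\ge h\varphi$ and $V_{S^*}$ is convex, (11) gives

$$h\varphi(w_t)\preceq\beta_tf(u_{t+1}).\tag{12}$$

The left side is the dissipation, and the right side is the energy supplied by the delayed recovery.

### 3.4. Bounded coupling

**Proposition 2.** *For every $\sigma_0>1$ there is $C$ with the following property. Let $1<\sigma\le\sigma_0$ and $\theta=\min\{\pi,\tau\sqrt{p(\sigma-1)}\}$. Then $P^*$ is globally stable if either*

$$\text{(i)}\quad\frac{\sigma-1}2+\cos\theta>\frac5{\tau^2}+C(1+p\tau^2)\sqrt{p\tau},\qquad\text{or}\qquad\text{(ii)}\quad\frac{\sigma-3}2>C\sqrt{p\tau}.$$

The proof has two main ingredients. Large excursions of $u_t$ supply little energy, because by (5) they must last much longer than the delay. Once they are cut off, the remaining signal obeys an estimate that bounds its mean square frequency, in effect, by $h$.

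*Proof.* Constants $C$ depend only on $\sigma_0$. Under either hypothesis we may take $\eta=\sqrt{p\tau}$ as small as needed. We have $h\le Cp\le C\eta^2$. By Lemma 1(b), all denominators $S^*+\xi$ and $W^*+\xi$ below lie between positive constants.

Let $g(u)=\max\{-\eta,\min\{u,\eta\}\}$, $g_t=g(u_t)$ and $\Psi(u)=u^2/(S^*+|u|)^2$. Then

$$u^2/C\le\Psi\le\min\{2\varphi,\,uf\},\qquad\max\{g^2,\,gf\}\le\Psi+C\eta u^2.\tag{13}$$

For the last inequality, both $g^2$ and $gf$ are at most $|gu|(1+C|u|)$. This exceeds $|gu|/(S^*+|u|)^2\le\Psi$ by at most $C|gu|(h+|u|)\le C\eta u^2$.

*Step 1: isolating the delay.* By (10) and the weighted inequality $2|XY|\le\epsilon X^2+Y^2/\epsilon$,

$$|\varphi(u_{t+1})-\varphi(w_t)|\le C|\beta_t|(|u_{t+1}|+|\beta_t|)\preceq Cpu_t^2,$$

$$|(\beta_t+pu_{t-d})f(u_{t+1})|\preceq Cp\eta^2u_t^2.$$

So (12) becomes $h\varphi(u_t)+pu_{t-\tau}f(u_t)\preceq Cp\eta^2u_t^2$. With (13), this gives

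$$(h/2+p)\Psi(u_t)\preceq p(u_t-u_{t-\tau})f(u_t)+Cp\eta^2u_t^2.\tag{14}$$

*Step 2: removing large excursions.* Let $m_t=\max\{|u_t|,|u_{t-\tau}|\}$. Taylor's formula for $V_{S^*}$, with $V_{S^*}''(\xi)\le1+C|\xi|$, gives

$$(u_t-u_{t-\tau})f(u_t)\preceq\tfrac12(1+Cm_t)(u_t-u_{t-\tau})^2.$$

Considering the cases $m_t\le\eta$ and $m_t>\eta$ separately, we bound the right side by

$$\tfrac12(g_t-g_{t-\tau})^2+\frac C\eta m_t(u_t-u_{t-\tau})^2\le\tfrac12(g_t-g_{t-\tau})^2+\frac C\eta|u_t^3-u_{t-\tau}^3|.$$

Here we used $a^2+ab+b^2\ge\frac34\max\{a^2,b^2\}$. Now $|x|=2x_+-x$, so (5) implies

$$|u_t^3-u_{t-\tau}^3|\preceq\tau|u_{t+1}^3-u_t^3|\preceq2\tau(u_{t+1}^3-u_t^3)_+\preceq6\sigma\eta^2u_t^2.$$

Therefore (14) yields

$$(h/2+p)\Psi(u_t)\preceq\frac p2(g_t-g_{t-\tau})^2+Cp\eta u_t^2.\tag{15}$$

*Step 3: bounding the frequency.* We claim that

$$(g_{t+1}-g_t)^2\preceq h\Psi(u_t)+Cp\eta u_t^2.\tag{16}$$

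Let $J_t=(u_{t+1}-u_t)(g_{t+1}-g_t)$, so that $J_t\ge(g_{t+1}-g_t)^2$. Since $u_{t+1}-u_t=\beta_t-v_{t+1}$, summation by parts gives

$$J_t\preceq\beta_t(g_{t+1}-g_t)+g_t(v_{t+1}-v_t).\tag{17}$$

Put $L(u)=u-\ln(1+u/S^*)$. From $v_{t+1}=u_t-w_t$ and $v_t=\ln(1+u_t/S^*)-\ln(1+w_t/W^*)$ we obtain

$$\begin{aligned}v_{t+1}-v_t&=L(u_t)-L(w_t)+\int_0^{w_t}\frac{h\,d\xi}{(W^*+\xi)(S^*+\xi)}\\&=L(u_t)-L(u_{t+1})+hf(u_{t+1})+e_t.\end{aligned}$$

The integrand is $hf'(\xi)+O(p^2)$, and $|L'(\xi)|\le C(p+|\xi|)$. Hence the error satisfies

$$|e_t|\le C\big(|\beta_tu_{t+1}|+p|\beta_t|+p^2|u_{t+1}|\big).$$

As $|g_t|\le\min\{\eta,|u_t|\}$, inequality (10) gives $|g_te_t|\preceq Cp\eta u_t^2$.

Next, let $I$ be the interval with endpoints $u_t$ and $u_{t+1}$. Then

$$g_t\big(L(u_t)-L(u_{t+1})\big)=\int_{u_{t+1}}^{u_t}gL'\,d\xi+\int_I|g_t-g(\xi)|\,L'(\xi)\,d\xi.$$

The first integral telescopes. In the second, $g(\xi)\ne g_t$ forces $\xi\le\eta+p\sigma$. This is immediate if $u_{t+1}\le u_t$, and follows from (5) otherwise. At such points $L'(\xi)\le S^*+\xi-1\le C\eta$, so the second integral is at most $C\eta J_t$.

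Inserting these estimates in (17), we find

$$J_t\preceq hg_{t+1}f(u_{t+1})+\big(\beta_t-hf(u_{t+1})\big)(g_{t+1}-g_t)+C\eta J_t+Cp\eta u_t^2.$$

The second term on the right is $\preceq\eta J_t+C(p^2/\eta)u_t^2$, and $p^2/\eta\le p\eta$. Absorbing the multiples of $J_t$ on the left and using (13) proves (16).

*Step 4: a frequency inequality.* This step borrows the frequency-domain method of absolute stability theory [11]. Suppose that $a,b\ge0$ satisfy

$$1-\cos\tau\omega\le a+2b(1-\cos\omega)\qquad\text{for all }\omega.\tag{18}$$

By the Fejér–Riesz theorem, the difference of the two sides equals $|\sum_jc_je^{ij\omega}|^2$ for finitely many real $c_j$. Expanding $(\sum_jc_jg_{t-j})^2\ge0$ and shifting each product in time gives

$$\tfrac12(g_t-g_{t-\tau})^2\preceq ag_t^2+b(g_{t+1}-g_t)^2.$$

Combine this with (13), (15) and (16), and note that $h/p\ge\sigma-1-C\eta^2$ by (3). The result is

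$$\Big[\frac{\sigma+1}2-a-bh-C(1+a+bp)\eta\Big]\Psi(u_t)\preceq0.\tag{19}$$

By Lemma 2, it suffices to make the bracket positive. The choice $a=2$, $b=0$ proves (ii).

For (i), set $k=\sin\theta/(2\theta)\le1/2$. Because $\sin x/x$ decreases on $(0,\pi]$,

$$1-\cos x\le1-\cos\theta+k(x^2-\theta^2)\qquad(|x|\le\pi).$$

Take $b=k\tau^2$ and $a=1-\cos\theta-k\theta^2+5/\tau^2$. Setting $x=0$ shows that $a\ge0$. For $|\omega|\le\pi/\tau$, inequality (18) follows from $\omega^2\le2(1-\cos\omega)+\omega^4/12$. Its right side is thus at least $2$ at $\omega=\pi/\tau$, and it does not decrease up to $\omega=\pi$. So (18) holds everywhere.

Finally, $bh\le k\theta^2$: if $\theta<\pi$ then $\tau^2h\le\theta^2$, and if $\theta=\pi$ then $k=0$. Hence $a+bh\le1-\cos\theta+5/\tau^2$, and (19) proves (i). ∎

### 3.5. Strong coupling

The constant in Proposition 2 grows with $\sigma_0$. Since strong coupling is where bistability was found in [2], we need a separate bound that is uniform in $\sigma$.

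**Proposition 3.** *There is an absolute constant $c>0$ such that $P^*$ is globally stable whenever $1/\sigma+p\tau\ln(e/p)\le c$.*

*Proof.* Apply Lemma 1(c) with $\gamma=1/100$, taking $c\le\gamma$. By (2), both $B_t$ and $h$ lie in $[(1-2\gamma)p\sigma,\,p\sigma]$. Thus $|\beta_t|\le4\gamma h$.

Let $U=W_t+h=S^*+w_t$ and $U_+=\max\{U,S^*\}$. Then $h\le U\le U_+\le2\gamma\sigma$ and $S_{t+1}\ge U/2$. With $X=S^*/U$,

$$\varphi(w_t)=X-1-\ln X\ge\frac{(X-1)^2}{2\max\{1,X\}}=\frac{w_t^2}{2UU_+}.$$

So (12) gives

$$\frac{hw_t^2}{2UU_+}\preceq\frac{2|\beta_tw_t|}U+\frac{2\beta_t^2}h.$$

We claim that the first term on the right is at most $hw_t^2/(4UU_+)+8\beta_t^2/h$. If $U\ge S^*/2$, this follows from the arithmetic–geometric mean inequality, because $U_+\le2U$. Otherwise $|w_t|\ge U_+/2$, and the term is at most $16\gamma hw_t^2/(UU_+)$.

Hence $hw_t^2/(16\gamma^2\sigma^2)\preceq10\beta_t^2/h$. By (10),

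$$w_t^2\preceq640\gamma^2(p\sigma/h)^2u_t^2\le u_t^2/10.$$

It follows that $u_t^2\preceq2w_t^2+2\beta_t^2\preceq(1/5+8p^2)u_t^2$, and Lemma 2 applies. ∎

### 3.6. Phase diagram

**Theorem 1.** *For the mean-field map (1), $\inf_{\sigma>1}p_c(\sigma,\tau)>0$ for every $\tau\ge3$. As $\tau\to\infty$, the following hold.*

(a) *For fixed $1<\sigma<3$, $\ \tau^2p_c(\sigma,\tau)\to\Lambda(\sigma)$.*

(b) *For fixed $\sigma>3$, $\ 0<\liminf\tau p_c\le\limsup\tau p_c\le(\sigma-3)/2$.*

(c) *The lowest threshold over all couplings satisfies*

$$\tau^2\inf_{\sigma>1}p_c(\sigma,\tau)\to\kappa:=\min_{\pi/2<\theta\le\pi}\frac{\theta^2}{-2\cos\theta}=3.896\ldots$$

*Proof.* Fix $\sigma_0=3+2/c$, with $c$ from Proposition 3. For fixed $\tau$ and small $p$, Proposition 3 covers all $\sigma\ge\sigma_0$. Proposition 2(i) covers all $\sigma\le\sigma_0$, because $\cos\theta\to1>5/\tau^2$ uniformly as $p\to0$. This proves the first claim.

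For the limits, consider

$$\Gamma_0(\sigma,\lambda)=\frac{\sigma-1}2+\cos\min\{\pi,\sqrt{\lambda(\sigma-1)}\}.$$

This function is continuous, and nonincreasing in $\lambda$.

(a) If $\lambda<\Lambda(\sigma)$, then $\Gamma_0(\sigma,\lambda)>0$. For large $\tau$, Proposition 2(i) then applies to every $p\le\lambda/\tau^2$. If $\lambda$ is slightly larger than $\Lambda(\sigma)$, then $\Gamma(\sigma,\lambda)<0$, and Proposition 1(a) gives instability.

(b) Combine Propositions 2(ii) and 1(b).

(c) The substitution $\sigma=1-2\cos\theta$ shows that $\kappa$ is the minimum of $\Lambda$ on $(1,3]$. It is attained where $\tan\theta=-2/\theta$, that is, at $\theta\approx2.459$ and $\sigma\approx2.55$. Part (a) gives the upper bound.

If $\lambda<\kappa$, then $\Gamma_0(\cdot,\lambda)$ has a positive minimum on $[1,\sigma_0]$. For large $\tau$, Proposition 2(i) thus covers all $p\le\lambda/\tau^2$ and all $\sigma\le\sigma_0$. Proposition 3 covers the remaining couplings, since $p\tau\ln(e/p)\to0$ uniformly for these $p$. ∎

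## 4. Finite networks

An unstable fixed point does not by itself give $q>0$, because an orbit could return to it and spend almost all its time nearby. We first rule this out.

**Lemma 3.** *Fix $\sigma,\lambda$ with $\Gamma(\sigma,\lambda)<0$, and let $p=\lambda/\tau^2$. For large $\tau$, the constant orbit is the only orbit in $\Omega$ that tends to $P^*$ as $t\to+\infty$.*

*Proof.* By Proposition 1(a), $P^*$ is hyperbolic and its stable eigenvalues have modulus below $e^{-1/\tau}$. By the stable manifold theorem [9], a converging orbit satisfies $|P_t-P^*|=O(e^{-t/\tau})$ as $t\to+\infty$. So both

$$M=\sup_{t\in\mathbb Z}e^{t/\tau}H_t\qquad\text{and}\qquad M'=\sup_{t\in\mathbb Z}e^{t/\tau}\beta_t^2$$

are finite. We have $u_t^2+v_t^2\le2\sigma H_t$, so (9) gives $M'\le Cp^2M$, with $C$ independent of $\tau$. From (11) and Lemma 1(b),

$$H_t\le H_{t+1}+Cp(H_t+H_{t+1})+C\beta_t^2/p.$$

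Hence $M\le(e^{-1/\tau}+Cp)M$. Since $p\tau\to0$, this forces $M=0$. ∎

**Theorem 2.** *Fix $\tau,p,\sigma$ and let $N\to\infty$ on the complete graph, with initial fractions converging to $P_0\in\Delta_+$. Measure $q$ over $0\le t\le T_N$, where $T_N\to\infty$ and $\ln T_N=o(N)$.*

(a) *If $p<p_c(\sigma,\tau)$, then $q\to0$ in probability, for every $P_0$.*

(b) *Suppose that $p=\lambda/\tau^2$, that $\Gamma(\sigma,\lambda)<0$, and that $\tau$ is large enough depending on $\sigma$ and $\lambda$. Then for Lebesgue almost every $P_0$ there is $q_0>0$ such that $\Pr(q\ge q_0)\to1$.*

*Proof.* Given the configuration at time $t$, the vector $P_{t+1}$ is an average of $N$ independent bounded vectors, with mean $F(P_t)+O(1/N)$. By Hoeffding's inequality and a union bound, there are $\delta_N\to0$ such that, with probability tending to one,

$$|P_{t+1}-F(P_t)|\le\delta_N\qquad(0\le t<T_N).$$

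It suffices to consider an arbitrary sequence of paths with this property. Extend them by $F$ after time $T_N$, and by a constant before time $0$.

Let $\mathcal C\subset\Delta_+$ be a compact neighbourhood of $\mathcal K\cup\{P_0\}$, and choose $n$ with $F^n(\mathcal C)\subset\mathcal K$. For large $N$ the paths lie in $\mathcal C$ at all multiples of $n$, by induction. They therefore stay in a fixed compact subset of $\Delta_+$. Consequently, every weak limit of the empirical measures of their shifts by $0,\dots,T_N$ is a shift-invariant measure $\mu$ on $\Omega$. Along the same subsequence, $q^2$ tends to the variance of $Z$ under $\mu$.

In case (a) all orbits tend to $P^*$. So $\mu$ is concentrated on the constant orbit, and $q\to0$.

In case (b), section 3.2 allows us to assume that $F^t(P_0)$ does not tend to $P^*$. Suppose that $q\to0$ along a subsequence. Then $Z_t$ is constant on $\mu$-almost every orbit. From (1),

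$$Z_{t+1}-\alpha Z_t=(1-\alpha)\big[W_t/\sigma+\alpha^{-1}(1-p)P_t(\tau)\big].$$

As $\alpha$ is not real, both $W_t$ and $P_t(\tau)$ are constant. By (2), $\mu$ is concentrated on the constant orbit.

By hyperbolicity, there is a closed ball $\mathcal U$ around $P^*$ such that every forward orbit staying in $\mathcal U$ converges to $P^*$. The orbit of $P_0$ lies outside $\mathcal U$ at arbitrarily late times. The paths are therefore outside $\mathcal U$ at some times $t_N\to\infty$ with $t_N=o(T_N)$. Since $\mu$ is concentrated at $P^*$, they come within $o(1)$ of $P^*$ at some later times $t_N'$.

Recentre each path at its last time outside $\mathcal U$ before $t_N'$, and pass to a limit. This gives an orbit in $\Omega$ that is outside the interior of $\mathcal U$ at time $0$ and inside $\mathcal U$ at all later times. (If the limit reaches $P^*$ in finite time, it stays there.) This contradicts Lemma 3. Hence $q$ is bounded away from zero on all such paths for large $N$. ∎

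## 5. Concluding remarks

The robustness reported in [2] extends much further than the case $\tau=3$ suggests. At $p=\lambda/\tau^2$, the time away from rest has mean and standard deviation both asymptotic to $\tau^2/\lambda$. Its law is within $\lambda/\tau$, in total variation, of that of the three-state SIRS automaton with the same $p$. For $1<\sigma<3$, a deterministic stretch of the order of the square root of the mean is thus enough to sustain a rhythm. Theorem 1(c) shows that no coupling can work with a stretch asymptotically shorter than $\sqrt{\kappa/p}$.

The threshold $p_c$ marks only the first appearance of oscillations. The function $\Gamma(\cdot,\lambda)$ changes sign arbitrarily often as $\lambda$ grows. By Proposition 1(a), the single reentrant window seen at $\tau=3$ is then replaced, for large $\tau$, by arbitrarily many alternations between linear stability and oscillation.

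Several questions are left open. We have not treated $\sigma=3$ exactly, nor determined the constant in Theorem 1(b). The bound $q_0$ is not claimed to be uniform in $\tau$. All the proofs concern the complete graph, and it remains to be seen whether the $\tau^{-2}$ law holds on the sparse random graphs simulated in [2].

## Appendix. Proof of Lemma 1

Write $s_t=P_t(0)$, $x_t=P_t(1)$ and $r_t=P_t(\tau)$.

**(a)** From any state, a fraction at least $pe^{-\sigma\tau}$ of the mass is at rest $\tau$ steps later. So for $t\ge\tau$ we have $s_t\ge pe^{-\sigma\tau}$ and $x_{t+1}\ge c_0x_t$, for some $c_0\in(0,1)$.

If $x_{t-n},\dots,x_t<\epsilon$, with $n\ge d$, then

$$1-s_t\le(d+1/p)\epsilon+(1-p)^{n-d}.$$

For $n$ large and $\epsilon$ small, this implies $x_{t+1}\ge\frac{1+\sigma}2x_t$. Hence $x_t\ge\epsilon$ at some time $t\ge\tau$, which is bounded uniformly on compact subsets of $\Delta_+$. From then on $x_t\ge\epsilon c_0^{n+1}$. Take $\mathcal K=\{s\ge pe^{-\sigma\tau},\ x\ge\epsilon c_0^{n+1}\}$.

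**(b)** Consider the Kermack–McKendrick quantity $E_t=y_t+S_t-\ln S_t=S_t-\ln W_t$. By (2),

$$E_{t+1}-E_t=\int_{W_t}^{S_{t+1}}(1-1/\xi)\,d\xi,$$

which is nonpositive if $S_{t+1}\le1$. Whenever $S_t>1$, we have $E_t\le\sigma$.

Such times occur arbitrarily far in the past. Otherwise $y_{t+1}\le1-e^{-y_t}$ for all sufficiently negative $t$, which is impossible for a sequence bounded away from $0$ and $\infty$. So $-\ln W_t\le E_t\le\sigma$ for all $t$.

**(c)** Assume that $\delta=1/\sigma+p\tau\ln(e/p)$ is small. Constants $C$ are now absolute. Fix an orbit in $\Omega$, and put $\rho=\inf r_t>0$ and $\xi=\min\{1/\sigma,p/4\}$. Then $s_t\ge p\rho$ and

$$x_{t+1}\ge\tfrac12\sigma s_t\min\{x_t,1/\sigma\}.\tag{20}$$

We first bound the length of a quiet run $x_1,\dots,x_n<\xi$. For $d\le t<n$,

$$s_{t+1}=s_t-x_{t+1}+p\Big(1-s_t-\sum_{j=0}^{d-1}x_{t-j}\Big)\ge(1-p)s_t+p/2.$$

So $s_{d+j}\ge\frac14\min\{pj,1\}$ within the run. A run cannot extend to $-\infty$, since (20) would then force $x_t\to0$ in the past. We may thus assume that $x_0\ge\xi$.

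Let $n=\tau+k$ with $k\ge1$. Multiplying the inequalities (20), and using $\min\{pj,1\}\ge(j/k)\min\{pk,1\}$ and $k!\ge(k/e)^k$, we get

$$1>\frac{x_n}\xi\ge(p\rho)^\tau\Big(\frac{\sigma\min\{pk,1\}}{8e}\Big)^k.$$

If $\sigma\ge60$ and $k\ge60/(p\sigma)$, the last factor is at least $e^k$. Therefore every quiet run has length at most

$$n_0=\tau+\frac{60}{p\sigma}+\tau\ln\frac1{p\rho}.$$

Now consider a stretch of time on which $s_t\ge4/\sigma$. Within $n_0+1$ steps we have $x_t\ge\xi$. By (20), $x_t$ then at least doubles at each step until it reaches $1/\sigma$, and it stays at or above that level. From then on $s_{t+1}\le s_t/e+p$. It follows that every stretch of $n_1=n_0+C\ln(e/p)$ steps contains a time with $s_t\le4/\sigma+3p$.

At such a time, (2) gives $r_{t+d}\ge1-s_t-pd\ge1/2$. Since $s_{t+1}\le s_t+p$ and $r_{t+1}\ge(1-p)r_t$ at all times,

$$\sup_ts_t\le4/\sigma+3p+pn_1,\qquad\ln(1/\rho)\le\ln2+2pn_1.$$

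But $pn_1\le C\delta+\delta\ln(1/\rho)$. For small $\delta$ this gives $\ln(1/\rho)\le1$, and then $\sup_ts_t\le C\delta$. ∎
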